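# Bearing-only formation control on any connected graph with one oscillating agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one agent can supply the persistence of excitation (PE) needed for bearing-only control of a whole formation. We consider single integrators in $\mathbb R^d$ $(d\ge2)$ with a common frame, any connected undirected graph, and any constant target in which neighbors occupy distinct positions. One freely chosen agent adds a small sinusoid to its velocity. Every other agent applies a fixed affine function, designed offline, of the sum of its current bearings, and uses no clock, memory or communication. From every initial condition the formation converges exponentially, up to a translation, to a periodic motion of arbitrarily small amplitude whose time average is exactly the target, in both shape and scale. Solutions are taken in Filippov's sense, so collisions are allowed rather than prevented. The time constant is bounded by a polynomial in the number of agents, the ratio of edge lengths and the inverse amplitude. The oscillating agent can resize the formation by changing its frequency. If all agents are memoryless and clockless, the task is impossible. On directed graphs, global asymptotic stabilization of this kind is possible, for some choice of oscillating agent, exactly when the graph has a globally reachable vertex.

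## I. INTRODUCTION

Bearings are cheap to measure, but they carry no information about distance. The classical theory compensates with many edges. On a bearing rigid framework, the projection law of [1] and the gradient law of [2], [3], [4] stabilize the shape of a formation. Its scale must be fixed by other means, for instance by two leaders [3], [5].

Tang, Cunha, Hamel and Silvestre [6] showed that motion can replace rigidity. If the desired formation is bearing persistently exciting (BPE) and no collision occurs, then shape and scale can be stabilized exponentially, even on a tree. The approach also covers leader-follower graphs [7], double integrators [8] and, recently, prescribed convergence rates [9]. In these works the excitation is part of the reference and is known in advance to the agents concerned. On a tree every bearing must be PE [6, Lemma 4], so every agent has to evaluate a time-varying reference on a shared time axis. Rigidity is thus traded for coordinated motion.

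The question studied in [6, Section III-C] is how many bearings must be excited. We ask how many agents must *generate*, or even know about, the excitation. The answer is exactly one, for every connected graph and every target with distinct neighbors. More precisely, we prove the following for single integrators with a common frame.

1. With an explicit common matrix gain, one sinusoid applied by any one agent produces a BPE periodic motion, arbitrarily close to the target and with the target as its exact mean (Theorem 1). Up to translation, this motion attracts all Filippov solutions at an inverse polynomial rate, and small disturbances cause small errors (Theorem 3).
2. If the target positions are pairwise distinct, then for *every* positive definite gain a generic small periodic signal at one agent makes *every* bearing PE (Theorem 2). With the identity gain, however, convergence can take a time doubly exponential in the number of agents (Proposition 2).
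3. In the design of item 1, the same agent alone can slowly translate and rescale the formation (Corollary 1).
4. Among memoryless laws, neither the one time-varying agent nor the residual oscillation can be removed (Proposition 1). On directed graphs, the exact condition for global asymptotic stabilization is a globally reachable vertex (Theorem 4).

Two observations explain the main result. First, the mean of an oscillating unit vector is shorter than one, by an amount that depends on the length of the edge. A memoryless agent therefore responds to distance on average, without estimating it. Second, if the formation holds together while one agent drags it back and forth, then the bearings across every cut of the graph must oscillate.

Stabilization by oscillation is the principle of vibrational control [10]. For rigid distance-based formations, dithers applied by all agents are used in [11], and control through a few agents is studied in [12]. Asymptotic periodicity of forced subgradient flows is classical [13], and our convergence estimate adapts the window argument of [14], [6]. The proof of Theorem 2 uses the idea of propagating Lie brackets through a network, as in [15], and the idea of separating terms by roughness, as in [16]. To our knowledge, no earlier result stabilizes the shape and scale of non-rigid formations from bearings when all agents but one are memoryless and time-invariant.

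Section II collects the background and introduces the control law. Section III proves that excitation spreads from one agent. Section IV contains the stability results. Section V analyzes an example that shows the role of the gain, and Section VI concludes.

## II. PRELIMINARIES ON GRAPH THEORY AND FORMATION CONTROL

### A. Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\pi_y=I_d-yy^\top$ for a unit vector $y\in\mathbb R^d$, $d\ge2$. The mean of a periodic function over one period is $\langle\cdot\rangle$. Let $U=1_n\otimes I_d$, and let $P=I_{dn}-UU^\top/n$ be the projection that removes the centroid. The matrix $E_s\in\mathbb R^{dn\times d}$ places a vector in block $s$.

For a symmetric positive definite $K\in\mathbb R^{d\times d}$, set $\bar K=I_n\otimes K$ and $\|x\|_K^2=x^\top\bar K^{-1}x$. Since $P$ commutes with $\bar K$, it is an orthogonal projection for this norm too.

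### B. Graph theory

Except in Section IV-D, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple undirected graph with $n\ge2$ vertices and neighbor sets $\mathcal N_i$. Orient its edges arbitrarily, let $H$ be the edge-by-vertex incidence matrix, and put $\bar H=H\otimes I_d$. We use two standard facts [17]: $\|H\|^2\le n$, and the second smallest eigenvalue of $H^\top H$ is at least $2-2\cos(\pi/n)\ge4/n^2$.

### C. Formation control

Agent $i$ has position $p_i\in\mathbb R^d$ and dynamics $\dot p_i=v_i$. The stacked configuration is $p$, and the bearing from $i$ to $j$ is $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. The edge vectors $e_k$ are the blocks of $\bar Hp$, and $g$ stacks the bearings $g_k=e_k/\|e_k\|$. The bearing Laplacian is $L_B=\bar H^\top\operatorname{diag}(\pi_{g_k})\bar H$.

**Definition 1.** A trajectory is *BPE with window $T>0$ and level $\mu>0$* if
$$\frac1T\int_t^{t+T}L_B(\tau)\,d\tau\ \ge\ \mu P\qquad\text{for all }t\ge0 .$$
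A periodic bearing $g_k$ is *PE* if $\langle\pi_{g_k}\rangle$ is positive definite.

These notions agree with those of [6] up to the normalization of $\mu$.

The target $p^*$ is a constant configuration with nonzero edge vectors $e_k^*$ and bearings $g_k^*$. We choose the unit of length so that
$$1\le\|e_k^*\|\le\rho\quad\text{for all }k. \tag{1}$$

Fix an agent $s$, called the *source*. We study the law
$$v_i=K\Big(\sum_{j\in\mathcal N_i}g_{ij}-c_i\Big)\quad(i\ne s),\qquad v_s=K\Big(\sum_{j\in\mathcal N_s}g_{sj}-c_s+f(t)\Big), \tag{2}$$
with constant offsets $c_i$ and a continuous signal $f$. For $K=I_d$, $f=0$ and $c_i=\sum_jg_{ij}^*$, this is the gradient law of [2]. The closed loop is
$$\dot p=\bar K\big(-\bar H^\top g-c+E_sf\big). \tag{3}$$

When $e_k=0$, we let $g_k$ be any vector of the closed unit ball. This gives the Filippov solutions, as in [4]. The possible values of $\bar H^\top g$ then form the subdifferential of the convex function $\Phi(p)=\sum_k\|e_k\|$. Consequently, for any measurable and locally bounded forcing $\varphi$, the system $\dot p=-\bar K\bar H^\top g+\varphi(t)$ has a unique absolutely continuous solution on $[0,\infty)$ from each initial state [18]. By monotonicity of the subdifferential, solutions $p,p'$ with forcings $\varphi,\varphi'$ satisfy, for $t\ge t_0$,
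$$\|p(t)-p'(t)\|_K\le\|p(t_0)-p'(t_0)\|_K+\int_{t_0}^t\|\varphi-\varphi'\|_K\,d\tau. \tag{4}$$

**Lemma 1.** *Let $e$ and $\hat e\neq0$ be vectors in $\mathbb R^d$ with bearings $g$ and $\hat g$, and put $D=(g-\hat g)^\top(e-\hat e)$. Then*
$$\|g-\hat g\|^2\le\frac{2D}{\|\hat e\|},\qquad \|\pi_{\hat g}(e-\hat e)\|^2\le\frac{2\|e\|^2}{\|e\|+\|\hat e\|}\,D .$$

*Proof.* Since $e=\|e\|g$, also when $e=0$, we have $D=(\|e\|+\|\hat e\|)(1-g^\top\hat g)$. Moreover $\|g-\hat g\|^2\le2(1-g^\top\hat g)$ and $\|\pi_{\hat g}(e-\hat e)\|^2=\|e\|^2(1-(g^\top\hat g)^2)\le2\|e\|^2(1-g^\top\hat g)$. ∎

## III. BEARING PERSISTENCE OF EXCITATION FROM ONE AGENT

In this section we construct periodic BPE solutions of (3) with mean $p^*$. Throughout, $\Gamma(x)=\nabla\Phi(p^*+x)$ denotes the value of $\bar H^\top g$ at $p^*+x$.

### A. Excitation by one sinusoid

For a unit vector $u\in\mathbb R^d$, let $\nu$ be the second smallest eigenvalue of the weighted graph Laplacian
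$$H^\top\operatorname{diag}\big(\|\pi_{g_k^*}u\|^2/\|e_k^*\|\big)H .$$
Always $\nu\le n$, and $u$ can be chosen so that
$$\nu\ge 4/(\rho n^4). \tag{5}$$
To see this, fix a spanning tree and a plane through the origin. The nonzero projections of the tree's bearings onto the plane determine at most $n-1$ lines. Some unit vector $u$ in the plane makes an angle of at least $\pi/(2n)$ with each line. Then $\|\pi_{g_k^*}u\|\ge\sin(\pi/(2n))\ge1/n$ on the tree, and (5) follows from Section II-B.

Fix $u$ satisfying (5) and an amplitude $\varepsilon\in(0,1/3]$. The design is
$$\omega=\frac{\nu}{24n},\quad \eta=\frac{\omega}{n},\quad a=\frac{\varepsilon\nu}{50\sqrt n},\quad K=uu^\top+\eta\,\pi_u,\quad f(t)=a\cos(\omega t)\,u. \tag{6}$$
Note that $\eta I_d\le K\le I_d$ and $Ku=u$. The period is $T=2\pi/\omega$.

**Theorem 1.** *Let $\mathcal G$ be connected, let $s$ be any agent, and let $p^*$ satisfy (1). With the design (6), there are offsets $c$ for which (3) has a $T$-periodic solution $q$ such that*
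$$\langle q\rangle=p^*,\qquad \max_t\|q(t)-p^*\|\le\varepsilon,$$
*and $q$ is BPE with window $T$ and level $\mu=a^2/(4n^6)$.*

*Proof.* *Step 1: a fixed point problem.* Let $X$ be the space of continuous $T$-periodic functions $x:\mathbb R\to\mathbb R^{dn}$ with $U^\top x\equiv0$ and $\langle x\rangle=0$, under the supremum norm. We seek
$$q(t)=p^*+\frac{a}{n\omega}\sin(\omega t)\,Uu+x(t),\qquad c=-\langle\Gamma(x)\rangle,\qquad x\in X. \tag{7}$$
Let $h\in\mathbb R^n$ be the $s$th coordinate vector minus $1_n/n$, so that $\|h\|\le1$. Then $q$ solves (3) exactly when $x$ solves
$$\sigma^{-1}\bar K^{-1}\dot x+\Gamma(x)-\langle\Gamma(x)\rangle=a\cos(\omega t)\,h\otimes u \tag{8}$$
with $\sigma=1$.

If $\|x\|\le\varepsilon$, the edges of $p^*+x$ satisfy
$$\|e_k-e_k^*\|\le\sqrt2\,\varepsilon<\tfrac12\|e_k^*\|, \tag{9}$$
so $\Gamma$ is smooth there. Let $\mathcal T(x)$ be the zero-mean primitive of
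$$\bar K\big(a\cos(\omega t)\,h\otimes u-\Gamma(x)+\langle\Gamma(x)\rangle\big).$$
The map $\mathcal T$ is continuous from the closed $\varepsilon$-ball of $X$ into $X$. It is compact by the Arzelà–Ascoli theorem. Equation (8) reads $x=\sigma\mathcal T(x)$. By the Leray–Schauder alternative [19], $\mathcal T$ has a fixed point if this equation has no solution on the boundary of the ball for $\sigma\in(0,1]$.

*Step 2: the formation holds together.* Let $x$ be any solution of (8) in the ball, with $\sigma\in(0,1]$. Write $x=z\otimes u+y$, where $z_i=u^\top x_i$, and put $Z=\langle\|z\|^2\rangle^{1/2}$. Both $z$ and $y$ have zero mean, and $1_n^\top z=0$.

Multiply (8) by $\dot x^\top$ and average. The terms containing $\Gamma$ vanish because $\Gamma$ is a gradient and $x$ is periodic. An integration by parts gives
$$\langle\|\dot z\|^2\rangle+\eta^{-1}\langle\|\dot y\|^2\rangle=\sigma a\omega\langle\sin(\omega t)\,h^\top z\rangle\le a\omega Z. \tag{10}$$

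Next multiply (8) by $x^\top$ and average. Since $\langle x\rangle=0$, we get $\langle x^\top(\Gamma(x)-\Gamma(0))\rangle\le aZ$. Define the quadratic form
$$Q(x)=\sum_k\|\pi_{g_k^*}(\bar Hx)_k\|^2/\|e_k^*\| .$$
By (9), $\|e_k\|^2/(\|e_k\|+\|e_k^*\|)\le\|e_k^*\|$. Lemma 1 therefore gives $Q(x)\le2x^\top(\Gamma(x)-\Gamma(0))$, and so $\langle Q(x)\rangle\le2aZ$.

For the transverse part, Wirtinger's inequality and (10) yield
$$\langle Q(y)\rangle\le n\langle\|y\|^2\rangle\le n\omega^{-2}\langle\|\dot y\|^2\rangle\le n\eta aZ/\omega=aZ .$$
By the definition of $\nu$,
$$\nu Z^2\le\langle Q(z\otimes u)\rangle\le2\langle Q(x)\rangle+2\langle Q(y)\rangle\le6aZ.$$
Hence
$$Z\le 6a/\nu=a/(4n\omega). \tag{11}$$
Since $x$ is periodic with zero mean, (10) and (11) imply
$$\max_t\|x\|\le\frac T2\langle\|\dot x\|^2\rangle^{1/2}\le\frac{\pi a}{2\omega\sqrt n}=\frac{12\pi}{50}\,\varepsilon<0.76\,\varepsilon .$$
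Thus no solution lies on the boundary, and a fixed point exists. The middle term of (7) is orthogonal to $x$ and has norm at most $a/(\omega\sqrt n)=0.48\,\varepsilon$. It follows that $\|q-p^*\|\le\varepsilon$. Clearly $\langle q\rangle=p^*$.

*Step 3: every cut is excited.* From now on, bearings are evaluated along $q$. Let $S\subseteq\mathcal V\setminus\{s\}$ be nonempty. For $i\in S$ we have $u^\top\dot q_i=u^\top(\sum_jg_{ij}-c_i)$. Sum over $S$, so that the edges inside $S$ cancel. Multiplying by $\cos\omega t$, averaging and using (7) and (11), we obtain
$$\sum_{i\in S}\ \sum_{j\in\mathcal N_i\setminus S}\langle u^\top g_{ij}\cos\omega t\rangle=\sum_{i\in S}\Big(\frac a{2n}+\omega\langle z_i\sin\omega t\rangle\Big)\ge\frac{a|S|}{4n}.$$
At most $n|S|$ edges leave $S$, so one of them satisfies
$$|\langle u^\top g_k\cos\omega t\rangle|\ge\alpha:=a/(4n^2). \tag{12}$$
Every cut has a side that does not contain $s$. The edges satisfying (12) therefore form a connected spanning subgraph.

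*Step 4: the level of excitation.* Let edge $k$ satisfy (12), and let $\zeta$ be a unit vector. By (9), any two values of $g_k$ make an angle of at most $\pi/3$. If $\zeta^\top g_k$ vanishes at some time, then $\|\pi_{g_k}\zeta\|^2\ge1/4\ge\alpha^2$ at all times.

Otherwise we may assume $\zeta^\top g_k>0$ at all times. Then $\|\pi_{g_k}\zeta\|^2\ge1-\zeta^\top g_k=\frac12\|g_k-\zeta\|^2$, and the Cauchy–Schwarz inequality gives
$$\alpha^2\le\langle u^\top(g_k-\zeta)\cos\omega t\rangle^2\le\tfrac12\langle\|g_k-\zeta\|^2\rangle\le\langle\|\pi_{g_k}\zeta\|^2\rangle .$$
Thus $\langle\pi_{g_k}\rangle\ge\alpha^2I_d$ on a connected spanning subgraph. Hence $\langle L_B\rangle\ge(4\alpha^2/n^2)P=\mu P$. ∎

**Remark 1.** The offset $c_i$ is the mean, along $q$, of the bearing sum seen by agent $i$. It depends on the whole target and is computed once, offline. It is also unique. Indeed, let $q'$ be a $T$-periodic solution with mean $p^*$ for offsets $c'$. Subtract the two equations, multiply by $(q'-q)^\top\bar K^{-1}$ and average. Lemma 1 shows that $q$ and $q'$ have the same bearings almost everywhere. Then $q'-q$ has constant derivative, so $q'=q$ and $c'=c$.

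### B. Excitation under arbitrary gains

The special gain in (6) is needed only for the quantitative bound. Let $\Omega$ be the set of configurations with pairwise distinct positions.

**Definition 2.** A continuous function $f:\mathbb R\to\mathbb R^d$ is *rough* if, for every rational $t_0$ and every unit vector $\zeta$, the increment $\zeta^\top(f(t)-f(t_0))$ is not $O(|t-t_0|)$ as $t\to t_0$.

**Lemma 2.** *Let $K>0$ and $c$ be arbitrary, and let $f$ be rough. If a solution $p$ of (3) stays in $\Omega$ on an open interval $J$, then no bearing is constant on $J$.*

*Proof.* Write (3) as $\dot p=F(p)+E_sKf$, with $F$ analytic on $\Omega$. Let $\mathcal I$ be the set of smooth functions on $\Omega$ that vanish on $p(J)$. Call agent $i$ *free* if $\mathcal I$ is closed under the $d$ partial derivatives with respect to $p_i$. We show that all agents are free.

For $\phi\in\mathcal I$, differentiation along $p$ gives $\beta_0(t)+\beta(t)^\top f(t)=0$. Here $\beta_0=F^\top\nabla\phi$ and $\beta=K\nabla_s\phi$ are $C^1$ in $t$. Hence $\beta(t_0)^\top(f(t)-f(t_0))=O(|t-t_0|)$ at each $t_0\in J$. By roughness and continuity, $\beta\equiv0$, and then $\beta_0\equiv0$. So $s$ is free, and the operator $F^\top\nabla$ preserves $\mathcal I$.

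Now let $i$ be free and $\phi\in\mathcal I$. Commutators of operators that preserve $\mathcal I$ also preserve it. Therefore $(\partial F)^\top\nabla\phi\in\mathcal I$ for every partial derivative $\partial$, of any order, with respect to $p_i$.

Fix $t\in J$ and put $\ell=\nabla\phi(p(t))$, so that $\ell_i=0$. Consider $\ell^\top F$ as a function of the $i$th position $\xi$, with the other positions frozen. All its derivatives vanish at $\xi=p_i(t)$. Up to an additive constant, this function is
$$\xi\longmapsto\sum_{j\in\mathcal N_i}(K\ell_j)^\top\frac{\xi-p_j(t)}{\|\xi-p_j(t)\|}.$$
It is analytic outside the finitely many points $p_j(t)$. Their complement is connected since $d\ge2$, so the function is constant.

The points $p_j(t)$ are distinct. Letting $\xi$ approach one of them from opposite directions therefore gives $K\ell_j=0$. Thus $\nabla_j\phi$ vanishes on $p(J)$ for every $j\in\mathcal N_i$, and all neighbors of $i$ are free.

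Since $\mathcal G$ is connected, all agents are free, and every $\phi\in\mathcal I$ has zero gradient on $p(J)$. If $g_k$ were constant, its Jacobian would vanish there. This is impossible, because $\partial g_k/\partial e_k=\pi_{g_k}/\|e_k\|\ne0$. ∎

**Theorem 2.** *Let $\mathcal G$ be connected and $p^*\in\Omega$. Fix any source, any $K>0$ and any $T,\varepsilon>0$. Let $\mathcal F$ be the space of continuous, $T$-periodic, zero-mean signals, under the supremum norm. There is an open ball about $0$ in $\mathcal F$ such that the following holds for all $f$ in an open dense subset of it. For suitable offsets $c$, system (3) has a $T$-periodic solution $q$ in $\Omega$ with $\langle q\rangle=p^*$ and $\|q-p^*\|\le\varepsilon$, along which every bearing is PE. In particular, $q$ is BPE.*

*Proof.* Consider the map
$$\Psi(x)=\bar K^{-1}\dot x+\Gamma(x)-\langle\Gamma(x)\rangle$$
from zero-mean $T$-periodic $C^1$ functions to zero-mean $T$-periodic continuous functions. It is $C^1$ near $0$, and $\Psi(0)=0$. Its derivative at $0$ is $\bar K^{-1}\frac d{dt}+\nabla^2\Phi(p^*)$. Simultaneous diagonalization of the two symmetric matrices reduces this to scalar operators $\frac d{dt}+\lambda$ with $\lambda\ge0$, which are invertible between these spaces.

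By the inverse function theorem, $\Psi(x)=E_sf$ has a solution $x_f$, continuous in $f$, on a ball about $0$. Then $q=p^*+x_f$ solves (3) with $c=-\langle\Gamma(x_f)\rangle$. Shrink the ball so that $q$ stays in $\Omega$ and within $\varepsilon$ of $p^*$.

The condition that $\langle\pi_{g_k}\rangle>0$ for all $k$ is open in $f$. It fails only if some $g_k$ stays parallel to a fixed vector, and hence is constant. By Lemma 2 it holds for rough $f$. It remains to show that rough signals are dense.

For rational $t_0$ and $M\in\mathbb N$, let $C_{t_0,M}$ consist of those $f\in\mathcal F$ for which some unit $\zeta$ satisfies $|\zeta^\top(f(t)-f(t_0))|\le M|t-t_0|$ for all $t$. These sets are closed, and their union contains every signal that is not rough.

Each has empty interior. Given $f$ and $\beta>0$, choose distinct times $t_1,\dots,t_d\ne t_0$ near $t_0$ with $\|f(t_l)-f(t_0)\|<\beta$ and $M|t_l-t_0|<\beta/\sqrt d$. Add narrow periodic bumps so that $f(t_l)-f(t_0)$ becomes $\beta$ times the $l$th coordinate vector, and subtract the mean. The new signal is within $4\beta$ of $f$ and is not in $C_{t_0,M}$. Baire's theorem completes the proof. ∎

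## IV. BEARING-ONLY FORMATION CONTROL

We now turn excitation into stabilization, under the following standing assumptions.

**Assumption 1.** The graph is connected and undirected. Each agent measures the bearings to its neighbors in a frame of common orientation.

**Assumption 2.** The target $p^*$ is constant and satisfies (1).

Rigidity, excitation of the target and absence of collisions are not assumed. A *memoryless law* for agent $i$ is a continuous function of time and of its current bearings, Lipschitz in the bearings. It is *static* if it does not depend on time.

**Problem 1.** Given $s$ and $\varepsilon\in(0,1/3]$, find memoryless laws, static for all $i\ne s$, for which the closed loop has a periodic solution $q$ such that:

1. $\langle q\rangle=p^*$ and $\|q(t)-p^*\|\le\varepsilon$ for all $t$;
2. the error $\delta=P(p-q)$ is Lyapunov stable at zero and tends to zero along every solution.

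### A. Global convergence to a BPE motion

**Lemma 3.** *Let $\eta I_d\le K\le I_d$ with $\eta>0$. Let $q$ be a $C^1$ trajectory with bearings $\hat g$ and edge lengths in $[r_-,r_+]\subset(0,\infty)$, which is BPE with window $T$ and level $\mu$. Let $p$ satisfy*
$$\dot p-\dot q=-\bar K\bar H^\top(g-\hat g)+w,$$
*with $w$ measurable and locally bounded. Put*
$$N=\|P(p-q)\|_K,\qquad B=r_++\frac{n^2T^2}{r_-},\qquad\gamma=\frac{\eta\mu}{4B}.$$

1. *If $w=0$, then $U^\top(p-q)$ is constant, $N$ is nonincreasing, and*
$$N(t)\le N(0)\exp\big(1+\sqrt2N(0)/B-\gamma t\big).$$
2. *If $\bar w:=\limsup_{t\to\infty}\|w\|_K<\gamma B/4$, then $\limsup_{t\to\infty}N\le5\bar w/\gamma$.*

*Proof.* Since $\mu\le n$ and $B\ge2nT$, we have $\gamma T\le1/8$.

Let $w=0$. The centroid of $p-q$ is constant because $U^\top\bar K\bar H^\top=0$. With $\delta=P(p-q)$ and $D_k$ as in Lemma 1,
$$\tfrac{d}{dt}\tfrac12N^2=-\sum_kD_k\le0 .$$
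Fix $t$, write $N=N(t)$, and put $\mathcal D=\int_t^{t+T}\sum_kD_k\,d\tau$. On this window $\|e_k\|\le r_++\sqrt2N$. With $\hat\Pi=\operatorname{diag}(\pi_{\hat g_k})$, Lemma 1 gives
$$\int_t^{t+T}\|\hat\Pi(\tau)\bar H\delta(\tau)\|^2d\tau\le2(r_++\sqrt2N)\mathcal D .$$
Since $\|\bar H\bar K\bar H^\top\|\le n$, it also gives, for $\tau\in[t,t+T]$,
$$\|\bar H(\delta(\tau)-\delta(t))\|^2\le n^2T\int_t^{t+T}\|g-\hat g\|^2\le2n^2T\mathcal D/r_- .$$
Combining the two estimates with Definition 1,
$$T\mu\eta N^2\le T\mu\|\delta(t)\|^2\le\int_t^{t+T}\|\hat\Pi(\tau)\bar H\delta(t)\|^2d\tau\le4(B+\sqrt2N)\mathcal D .$$
As $N(t+T)^2=N^2-2\mathcal D$, it follows that
$$N(t+T)\le N-\gamma T\frac{BN}{B+\sqrt2N}. \tag{13}$$
The function $\ln N+\sqrt2N/B$ is increasing and concave, with derivative $(B+\sqrt2N)/(BN)$. By (13) it drops by at least $\gamma T$ in each window, unless $N$ reaches zero. This proves item 1.

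For item 2, take $w_1\in(\bar w,\gamma B/4]$ and consider times after which $\|w\|_K\le w_1$. On each window, compare $p$ with the undisturbed solution restarted from $p(t)$. By (4), inequality (13) holds with $Tw_1$ added on the right, and $N(\tau)\le N(t)+Tw_1$ within the window.

Put $N_*=4w_1/\gamma\le B$. If $N(t)\ge N_*$, the decrement in (13) is at least $4Tw_1/(1+\sqrt2)>1.6\,Tw_1$. So the values of $N$ at multiples of $T$ eventually stay below $N_*+Tw_1$. Hence $\limsup N\le N_*+2Tw_1\le5w_1/\gamma$. Let $w_1$ decrease to $\bar w$. ∎

### B. Exponential stabilization of the formations

**Theorem 3.** *Under Assumptions 1 and 2, let $s$ be any agent and $\varepsilon\in(0,1/3]$. The law (2), with the design (6) and the offsets of Theorem 1, solves Problem 1. Along every solution, the centroid of $p-q$ is constant and*
$$\|\delta(t)\|_K\le\|\delta(0)\|_K\,\exp\!\big(1+\sqrt2\,\|\delta(0)\|_K/B-\gamma t\big), \tag{14}$$
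*where $B=\frac32\rho+2n^2T^2$ and, for absolute constants $C_1,C_2>0$,*
$$\gamma=\frac{\eta a^2}{16n^6B}\ \ge\ C_1\frac{\varepsilon^2\nu^5}{\rho\,n^{13}}\ \ge\ C_2\frac{\varepsilon^2}{\rho^6n^{33}} .$$
*If a measurable, locally bounded disturbance $w$ with $\bar w=\limsup\|w\|_K<\gamma B/4$ is added to (3), then $\limsup\|\delta\|_K\le5\bar w/\gamma$ from every initial condition.*

*For $p^*\in\Omega$, the gains and signals of Theorem 2 also solve Problem 1, and (14) holds for them with some $B,\gamma>0$.*

*Proof.* By Theorem 1 and (9), Lemma 3 applies with $r_-=1/2$, $r_+=3\rho/2$ and $\mu=a^2/(4n^6)$. The offsets and the signal cancel in $\dot p-\dot q$. This gives (14) and the disturbance bound.

Since $T=48\pi n/\nu\ge1$, we have $B\le3\rho n^2T^2$. Substituting (6) gives the first lower bound on $\gamma$, and (5) gives the second.

For the last statement, rescale time so that $K\le I_d$ and apply Lemma 3 to the solution of Theorem 2. ∎

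**Remark 2.** The law (2) uses only the sum of the bearings, so an agent need not tell its neighbors apart. Small errors in the bearings, the offsets or the signal all enter as a disturbance $w$. Because speeds are bounded, the prefactor in (14) cannot be linear in the initial error. The exponents in the bound on $\gamma$ have not been optimized.

**Remark 3.** Theorem 3 covers solutions that pass through collisions, but does not prevent them. Without disturbances, every relative position stays within $\sqrt2(\varepsilon+\|\delta(0)\|_K)$ of its desired value. No collision occurs if this number is smaller than $\min_{i\ne j}\|p_i^*-p_j^*\|$.

### C. Maneuvering with one leader

Place the origin at the centroid of $p^*$. Let $b(t)\in\mathbb R^d$ and $\lambda(t)\in[1/\Lambda,\Lambda]$ be $C^1$ translation and scale commands, known only to the source. Define
$$\theta(t)=\int_0^t\frac{d\tau}{\lambda(\tau)},\qquad q^m(t)=Ub(t)+\lambda(t)\,q(\theta(t)).$$

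**Corollary 1.** *Keep the gain (6) and the offsets of Theorem 1, and let the source use*
$$f=\frac d{dt}\Big(nK^{-1}b+\frac{a\lambda}{\omega}\sin(\omega\theta)\,u\Big).$$
*Then the centroid of $p-q^m$ is constant. There are $\kappa_0,C>0$, depending only on the design and on $\Lambda$, such that if $\kappa:=\limsup(\|\dot b\|+|\dot\lambda|)<\kappa_0$, every solution satisfies*
$$\limsup_{t\to\infty}\|P(p-q^m)\|\le C\kappa .$$
*In particular, multiplying the period of the sinusoid by a constant $\lambda>0$ multiplies the size of the limiting formation by exactly $\lambda$.*

*Proof.* Since $U^\top c=0$, the centroid of $p$ has velocity $Kf/n$. By (7), so does the centroid of $q^m$.

The bearings of $q^m(t)$ are those of $q(\theta(t))$. During a time $\Lambda T$, the phase $\theta$ advances by at least $T$, and $dt\ge d\theta/\Lambda$. So $q^m$ is BPE with window $\Lambda T$ and level $\mu/\Lambda^2$. Its edge lengths lie in $[1/(2\Lambda),3\rho\Lambda/2]$. Differentiation shows that Lemma 3 applies to $p$ and $q^m$ with
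$$w=(nE_s-U)\dot b+\dot\lambda\Big(\frac a\omega\sin(\omega\theta)E_su-q(\theta)\Big).$$
This is bounded by a constant times $\|\dot b\|+|\dot\lambda|$. ∎

### D. Necessary conditions and directed graphs

In this subsection Assumption 1 is relaxed to allow any directed graph. An edge from $i$ to $j$ means that $i$ measures $g_{ij}$. A vertex is *globally reachable* if every other vertex has a directed path to it.

**Proposition 1.** *Problem 1 has no solution, even if convergence is required only locally, in each of the following cases:*

1. *the law of the source is also required to be static;*
2. *$\varepsilon$ is replaced by $0$;*
3. *the graph has no globally reachable vertex.*

*Proof.* In case 1, $\lambda q(t/\lambda)$ is a solution for every $\lambda>0$, and it starts near $q(0)$ when $\lambda$ is near $1$. Its error has time average $(\lambda-1)Pp^*$, which is nonzero for $\lambda\ne1$.

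In case 2, $q\equiv p^*$. Then $\lambda p^*$ has the same bearings and is also an equilibrium.

In case 3, there are two disjoint nonempty sets of agents that no edge leaves. Shift the initial positions in one of them by a small common vector. By stability, neighbors stay apart, so the solution is classical and unique. The first set follows the shifted $q$ and the second follows $q$. The error does not tend to zero. ∎

**Theorem 4.** *Under Assumption 2, Problem 1 is solvable on a directed graph for some source if and only if the graph has a globally reachable vertex. Any such vertex can be the source. It needs no sensor, and every other agent uses one bearing.*

*Proof.* Necessity is Proposition 1. For sufficiency, choose a spanning tree directed towards $s$. Let the source move in open loop, at constant speed, around a small circle. Let each other agent $i$, with parent $j$, apply $v_i=g_{ij}-c_i$.

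We construct $q_i=p_i^*+x_i$ along the tree, starting from the circle centered at $p_s^*$. Given a small zero-mean periodic $x_j$, solve $\dot x_i=g_{ij}-\langle g_{ij}\rangle$ for a zero-mean periodic $x_i$, and set $c_i=\langle g_{ij}\rangle$. The implicit function theorem applies as in Theorem 2, because the linearization in $x_i$ is $\frac d{dt}+\pi_{g_{ij}^*}/\|p_j^*-p_i^*\|$. A small enough circle gives $\|q-p^*\|\le\varepsilon$.

We claim that no $q_i$ stays on a line and that every tree bearing is PE. The source does not stay on a line. Suppose that the parent $q_j$ does not. If $g_{ij}$ were constant, the periodic function $q_i$ would be constant, and $q_j$ would stay on a line. So $g_{ij}$ is nonconstant, and hence PE. Then $\dot q_i$ is a nonconstant continuous curve on a sphere. A line meets a sphere in at most two points, so $q_i$ does not stay on a line. The claim follows by induction.

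For convergence, put $e=p_j-p_i$ and $\hat e=q_j-q_i$. Then
$$\dot e-\dot{\hat e}=-(g_{ij}-\hat g_{ij})+(\dot p_j-\dot q_j).$$
This is the system of Lemma 3 for the two-agent configuration $(-e/2,e/2)$, with $K=I_d/2$ and a disturbance proportional to $\dot p_j-\dot q_j$. The disturbance is zero when $j=s$. Otherwise it is the bearing error of the preceding tree edge, which tends to zero by induction. Item 2 of Lemma 3 gives $e-\hat e\to0$.

Near $q$, the edge errors form a smooth periodic cascade whose unforced subsystems are exponentially stable by item 1. The cascade is therefore locally exponentially stable. ∎

## V. AN EXAMPLE: THE ROLE OF THE GAIN

Theorem 2 says that excitation reaches every edge under any gain, but not how much of it arrives. Consider a planar staircase: the path $1,\dots,n$, with source $s=1$ and unit target edges $e_k^*=p_{k+1}^*-p_k^*$ that point alternately right and up.

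With $u=(1,1)^\top/\sqrt2$ we have $\rho=1$ and $\nu\ge2/n^2$. Theorem 3 gives a rate of at least a constant times $\varepsilon^2n^{-23}$. With the identity gain, no signal achieves an inverse polynomial bound on the transient.

**Proposition 2.** *For the staircase, let $K=I_2$, and let $c$ and $f$ be arbitrary. Let $q$ be a periodic solution of (3) with $\langle q\rangle=p^*$ and $\|q-p^*\|\le1/8$. Let $x$ displace agent $n$ by $e_{n-1}^*$ and leave the others fixed. Then the solution starting at $q(0)+x$ satisfies*
$$\|p(t)-q(t)-x\|\le2t\cdot2^{-2^{n-2}} .$$
*Thus a unit error persists for a time doubly exponential in $n$.*

*Proof.* Along $q$, all edge lengths lie in $[0.82,1.18]$. Let $y_k$ be the coordinate of $e_k$ perpendicular to $e_k^*$. It has zero mean. Put $Y_k=\max_t|y_k|$ and $\psi_k=1-g_k^\top g_k^*$, with $Y_n=\psi_n=0$. Then $0\le\psi_k\le Y_k^2/0.82^2$.

Consecutive target edges are perpendicular, so for $2\le k\le n-1$,
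$$\dot y_k=-2y_k/\|e_k\|-\psi_{k-1}-\psi_{k+1}+\text{const}.$$
Evaluate this at a maximum and at a minimum of $y_k$, and subtract. Since the maximum is nonnegative and the minimum is nonpositive,
$$\frac{2Y_k}{1.18}\le\frac{Y_{k-1}^2+Y_{k+1}^2}{0.82^2},\qquad\text{so}\qquad Y_k\le Y_{k-1}^2+Y_{k+1}^2 .$$
Thus $M_k=2\max_{l\ge k}Y_l$ satisfies $M_k\le M_{k-1}^2$ and $M_1\le1/2$. Hence $M_{n-1}\le2^{-2^{n-2}}$, and $\|g_{n-1}-g_{n-1}^*\|=\sqrt{2\psi_{n-1}}\le\sqrt2M_{n-1}$.

Adding $x$ to $q$ changes only the last bearing, and turns it towards $g_{n-1}^*$. So $q+x$ solves (3) up to a disturbance of norm at most $2M_{n-1}$. The claim follows from (4). ∎

## VI. CONCLUSION

Bearing persistence of excitation does not have to be planned jointly or known throughout the formation. On any connected undirected graph, one oscillating agent can produce it while all others apply static laws. The formation then converges globally and exponentially, up to translation, to an arbitrarily small oscillation whose mean is the target. The frequency of that one agent sets the size of the formation.

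The results require a common frame and offsets computed offline, and they do not provide collision avoidance. Learning the offsets online, finding the best dependence of the rate on $n$, and obtaining inverse polynomial rates on directed graphs remain open.
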